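# Removal Contributions without Exploration: Minimax Rates under Filtered Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much exploration is needed to measure what each agent adds to a routed multi-agent system. On a given prompt, $K$ agents answer independently, a softmax router deploys one answer, and only that answer is graded. An agent's removal contribution is the expected reward lost when it is withdrawn. The existing estimator divides by routing probabilities, so it needs the router to explore. What can be learned if the router does not? We prove that at most one agent's contribution is out of reach. From $n$ graded rounds without exploration, the minimax mean squared error of the $k$-th hardest agent has order $n^{-1+1/(2^k-1)}$, that is, $1,\ n^{-2/3},\ n^{-6/7},\dots$, at every temperature and team size. In the worst case, $\Theta(\log\log n)$ agents miss the rate $1/n$. We also find the exact order under uniform exploration with probability floor $p_{\min}$: one agent pays the usual factor $1/p_{\min}$, the second pays its square root, and the third its fifth root. One tuning-free estimator attains all these rates.

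## 1 Introduction

In a *routed* system, several agents propose answers and a router deploys one. Ben-Gal and Tong [1] call the resulting feedback *filtered*, because discarded answers receive no reward. They measure an agent's worth by its *removal contribution*: the reward of the full system minus that of the system run without the agent. Their doubly robust (DR) estimator recovers it from logs, provided every candidate is selected with probability at least $p_{\min}>0$. Their experiments show that it becomes very noisy once the router is confident.

The floor looks unavoidable. Removing the winner deploys the runner-up, and a confident router almost never grades the runner-up. However, agents answer independently, so an answer that comes second in one round may come first in another, when its rival does badly. This fails for an agent that almost always outscores the rest. How many agents can be hard to remove at the same time, and how hard can they be?

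Our contributions are:

1. **Minimax rates.** For every fixed $k$ we find the order of the $k$-th largest error among the agents, uniformly in sample size, team size, temperature and exploration rate (Theorem 1). In the worst case, $\Theta(\log\log n)$ agents miss the parametric rate (Corollary 1).
2. **An optimal estimator.** A product-limit estimator attains every rate at once. It uses only the winner's identity, score, propensity and reward (Algorithm 1, Proposition 2). The lower bound holds even when all policies and discarded answers are known.
3. **The mechanism.** To be hard, an agent must suppress its rivals by more than all earlier hard agents together. The required suppression doubles each time (Lemma 2).
4. **Extensions.** We give confidence intervals that are valid without exploration (Proposition 3), and guarantees for removing many agents and for logs with many prompts (Corollaries 2 and 3).

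**Roadmap.** Section 3 states the model and the rates. Section 4 builds the estimator, and Section 5 gives the extensions. Appendix A contains the proofs.

## 2 Related Work

**Attribution to agents.** The closest work is [1], whose router and contribution we adopt. Other recent studies compute leave-one-out or Shapley values by rerunning the system with agents removed [2, 3]. We use only the log of the unmodified system.

**Evaluation without overlap.** DR estimation comes from off-policy evaluation [4], where deficient support causes bias [5]. Ma et al. [6] characterize the minimax risk for one given pair of logging and target policies. It is also known that randomness outside the selection rule can replace exploration: propensities can be averaged over changing logging policies [7] or over competing bids [8], and weights can be marginalized [9]. These results describe the error in terms of the overlap that remains. We show that independence *forces* overlap for all but a few of the $K$ removals, and we determine how much.

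**Competing risks and auctions.** Our estimator belongs to the Kaplan–Meier and Aalen–Johansen family [10, 11], in Efron's redistribution form [12]. We analyze it with the usual counting-process martingales [13]. Identification of independent risks from their minimum is due to Berman [14], and the representation of softmax as a race is classical [15]. Blum et al. [16] and Cherapanamjeri et al. [17] learn bid distributions from auction winners. Their polynomial guarantees cover the range where winning bids are likely, and recovery on the whole support takes samples exponential in the number of bidders [17]. Our rates need no restriction on the range and do not worsen with $K$. To our knowledge, the joint difficulty of the $K$ removal problems has not been studied.

## 3 Routed Systems and Their Minimax Rates

**Notation.** We fix one prompt until Corollary 3. The agents are $N=\{1,\dots,K\}$, with $K\ge2$. Agent $j$ produces an answer $A^{(j)}$ with reward $R^{(j)}\in[0,1]$, and these pairs are independent across agents. A real-valued score $s$ and a temperature $\tau>0$ give weights $w_j=e^{s(A^{(j)})/\tau}$. Run on a nonempty set $S\subseteq N$, the router selects $j\in S$ with probability

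$$
p_j^S=(1-\epsilon)\frac{w_j}{\sum_{l\in S}w_l}+\frac{\epsilon}{|S|},\qquad 0\le\epsilon\le\tfrac12 .
$$

We write $p_j=p_j^N$, so the floor is $p_{\min}=\epsilon/K$. The value of $S$ and the removal contribution of agent $i$ are

$$
v(S)=\mathbb E\sum_{j\in S}p_j^SR^{(j)},\qquad \Delta_i=v(N)-v(N\setminus i).
$$

Thus $\Delta_i$ is the removal contribution of [1], averaged over the agents' answers.

The log consists of $n\ge2$ independent *slates*. Each records all answers, the selected agent $I\sim p$, and the single reward $G=R^{(I)}$. For fixed $n,K,\tau,\epsilon$, define

$$
\mathcal R_k=\inf_{\widehat\Delta}\ \sup_{\text{systems}}\ \Big(k\text{-th largest of }\ \mathbb E(\widehat\Delta_1-\Delta_1)^2,\dots,\mathbb E(\widehat\Delta_K-\Delta_K)^2\Big).
$$

The supremum ranges over all policies, scores and rewards. Scores are unbounded, so it includes routers arbitrarily close to greedy.

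**Example: two hard agents.** Take a greedy router and $q=n^{-1/3}$. Agent 1 gives the top-ranked answer, except that with probability $q$ it gives the third-ranked. Agent 2 gives the second-ranked answer, except that with probability $q^2$ it gives the fourth-ranked. Up to constants:

| Removed | Answer exposed | Its probability after removal | Times graded | Squared error |
|---|---|---|---|---|
| agent 1 | second-ranked | $1$ | $nq$ | $1/(nq)=n^{-2/3}$ |
| agent 2 | third-ranked | $q$ | $nq^3=1$ | $q^2=n^{-2/3}$ |

Our main result says that no system makes two agents harder than this, and gives the answer for every $k$. Put

$$
a_k=2^k-1,\qquad b_k=a_k-\lfloor2^{k-2}\rfloor,\qquad
\Gamma_k=\min\big\{n^{1/a_k},\ (K/\epsilon)^{1/b_k}\big\},
$$

with $K/0=\infty$.

**Theorem 1 (The $k$-th hardest contribution).** *For all $n,K\ge2$, $\tau>0$, $\epsilon\in[0,\frac12]$ and $1\le k\le K$,*

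$$
2^{-21}k^{-10}\,\frac{\Gamma_k}{n}\ \le\ \mathcal R_k\ \le\ 400\,k\,\frac{\Gamma_k}{n}.
$$

*Algorithm 1 attains the upper bound for all $k$ simultaneously. The lower bound holds even for estimators that know all policies and scores.*

For fixed $k$, the rate is the smaller entry in column $k$:

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| From independence alone | $1$ | $n^{-2/3}$ | $n^{-6/7}$ | $n^{-14/15}$ |
| Using the floor | $p_{\min}^{-1}/n$ | $p_{\min}^{-1/2}/n$ | $p_{\min}^{-1/5}/n$ | $p_{\min}^{-1/11}/n$ |

The DR estimator does not improve in this way.

**Proposition 1 (DR pays the full price $k$ times).** *Let $\epsilon>0$, and average the DR estimate of [1] over the slates, with any fixed outcome model, including the true one. The supremum over systems of its $k$-th largest mean squared error is at least $1/(16k\,p_{\min}n)$.*

Without exploration, no fixed $k$ gives the rate $1/n$. A very slowly growing $k$ does.

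**Corollary 1 (How many agents are slow).** *For $n\ge3$, Algorithm 1 has mean squared error at most $1200/n$ for all but $5\lceil\log_2\ln n\rceil$ agents. Conversely, let $\epsilon=0$, fix $\eta\in(0,1)$, and take $k=\lfloor(1-\eta)\log_2\ln n\rfloor\le K$. Then $n\mathcal R_k\to\infty$.*

## 4 Estimating Contributions from Winners

Softmax routing is a race. Give agent $j$ the clock $T^{(j)}=E_j/w_j$, with independent standard exponentials $E_j$. Independently draw a *watched set* $\mathcal W$, equal to $N$ with probability $1-\epsilon$ and to each singleton with probability $\epsilon/K$. The first watched clock rings at time $T$, and its owner $I$ is deployed. The log contains neither $\mathcal W$ nor $T$, but both can be drawn afterwards.

**Lemma 1 (A log can be completed to a race).** *Given a logged slate, set $\mathcal W=\{I\}$ with probability $\epsilon/(Kp_I)$, and $\mathcal W=N$ otherwise. Draw $T$ exponentially with rate $\sum_{j\in\mathcal W}w_j$. Then $(\mathcal W,T,I,G)$ has the same law as in the race.*

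The total weight can be recovered from $w_I$ and $p_I$, so the discarded answers are not needed. Index the slates by $r$, and let

$$
Y_j(t)=\#\{r:\ j\in\mathcal W_r,\ T_r\ge t\}
$$

count those still watching agent $j$ at time $t$. We first estimate the softmax part of the value,

$$
u(S)=\mathbb E\left[\frac{\sum_{j\in S}w_jR^{(j)}}{\sum_{j\in S}w_j}\right].
$$

> **Algorithm 1 (Removal by redistribution).**
>
> 1. Complete each slate by Lemma 1, and sort the slates by increasing $T_r$.
> 2. For a set $S$, start with mass $Z=1$ and visit the slates in order. If $I_r\in S$, set $\alpha_r=Z/Y_{I_r}(T_r)$ and subtract $\alpha_r$ from $Z$. Otherwise set $\alpha_r=0$.
> 3. Put $\widehat u(S)=\sum_r\alpha_rG_r$.
> 4. Return
> $$\widehat\Delta_i=\frac1n\sum_rG_r-(1-\epsilon)\,\widehat u(N\setminus i)-\frac{K}{n(K-1)}\sum_r\mathbf 1\{\mathcal W_r\ne N,\ I_r\ne i\}\,G_r .$$

When $\epsilon=0$, each slate won by agent $i$ passes its weight in equal parts to the later slates, where the competition was weaker.

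The error depends on the cumulative hazards of the clocks:

$$
x_j(t)=-\ln\mathbb E e^{-tw_j},\qquad x=\sum_{j\in N}x_j,\qquad y_S=\sum_{j\in S}x_j .
$$

Each $x_j$ increases continuously from $0$ to $\infty$. A slate watches agent $j$ at time $t$ with probability

$$
D_j(t)=(1-\epsilon)e^{-x(t)}+\frac\epsilon K e^{-x_j(t)}.
$$

Define

$$
U_S=\sum_{j\in S}\int_0^\infty\frac{e^{-2y_S}}{1+nD_j}\,dx_j . \tag{1}
$$

**Proposition 2 (Error for any set).** *For every system and every nonempty $S$, $\ \mathbb E(\widehat u(S)-u(S))^2\le105\,U_S$.*

A single $U_{N\setminus i}$ can be of order one. The next lemma limits how many can be large together.

**Lemma 2 (Hardness doubles).** *At most $k-1$ agents have $nU_{N\setminus i}>(2k+1)\Gamma_k$.*

To see why, take $\epsilon=0$. Agent $i$'s variance is inflated by about $e^\lambda$ if at some time its hazard exceeds the sum of all other hazards by $\lambda$. Hazards never decrease. The first agent to do this therefore needs hazard $\lambda$, the second $2\lambda$, and the $k$-th $2^{k-1}\lambda$. A log of $n$ slates reaches total hazard about $\ln n$, so $(2^k-1)\lambda\le\ln n$.

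The exceptional agents are determined by $n$, $\epsilon$ and the laws of the weights. They do not depend on the rewards.

## 5 Intervals, Larger Removals, and Many Prompts

**Recognizing the exceptions.** A user needs to know which estimates to trust, and the weights of Algorithm 1 supply this. Let $\widehat\sigma_S^2=\sum_r\alpha_r^2+Z_\infty^2$, where $Z_\infty$ is the mass left at the end.

**Proposition 3 (Intervals without overlap).** *Let $\epsilon=0$. For every system, nonempty $S$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
|\widehat u(S)-v(S)|\le\Big(\frac32+4\ln\frac{2\log_2(2n)}{\delta}\Big)\widehat\sigma_S .
$$

*Moreover, $\mathbb E\widehat\sigma_S^2\le70\,U_S$.*

Adding a Hoeffding interval for $v(N)$ gives a valid interval for every $\Delta_i$. By Lemma 2, all but $k-1$ of these have expected width $O(\sqrt{k\Gamma_k/n})$, up to the displayed logarithm.

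**Removing many agents.** Contributions relative to smaller backgrounds [1] are differences of values $v(S)$. Once a few agents are kept, a random minority of the rest can be removed at the parametric rate.

**Corollary 2 (Random backgrounds).** *Let $\epsilon=0$ and $\gamma\in(\frac12,1)$. There is a nonempty set $\mathcal E$ of $O_\gamma(\ln n)$ agents, determined by $n$, $\gamma$ and the laws of the weights, with the following property. If $S$ contains $\mathcal E$ and each other agent independently with probability $\gamma$, then $\mathbb E(\widehat u(S)-v(S))^2=O_\gamma(1/n)$, where the expectation also averages over $S$.*

**Many prompts.** Different agents can dominate different prompts, so the exceptions must be allowed to vary with the prompt $H$. With that change, one graded slate per prompt suffices, provided the score laws are known. These laws involve no grading.

**Corollary 3 (One slate per prompt).** *Suppose the $n$ slates have i.i.d. prompts and each agent's score law given the prompt is known. There are known sets $\mathcal E(H)$ of at most $k-1$ agents such that, for every $i$, the quantity $\mathbb E[\Delta_i(H)\mathbf 1\{i\notin\mathcal E(H)\}]$ can be estimated with mean squared error at most $20k\Gamma_k/n$.*

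## 6 Conclusion

Independent agents supply most of the exploration that attribution needs. On a given prompt, at most one removal contribution requires the router to explore, and the error exponents of the others approach the parametric exponent geometrically. A sort followed by a redistribution of weights attains these rates.

**Limitations.** The results concern contributions averaged over answers, and we make no claim about gradient noise. They require fixed, independent agents and scores that read one candidate at a time. The many-prompt result assumes known score laws and omits the exceptional agents on each prompt. The bounds of Theorem 1 differ by a polynomial in $k$, and their constants are not optimized. We report no experiments.

## References

[1] E. Ben-Gal and Y. Tong. Marginal-contribution policy gradients under filtered feedback for multi-agent LLMs. arXiv:2604.22785, 2026.

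[2] M. Lu, Y. Huang, C. Lin, and S.-I. Lee. Agents that matter: How subtle choices shape agent attribution in multi-agent systems. arXiv:2605.27621, 2026.

[3] S. Feng, Y. Tsvetkov, J. Kautz, and D. Acuna. Compositional RL: Evaluating and training LLMs for collaborative reasoning. arXiv:2610.17456, 2026.

[4] M. Dudík, J. Langford, and L. Li. Doubly robust policy evaluation and learning. *ICML*, 2011.

[5] N. Sachdeva, Y. Su, and T. Joachims. Off-policy bandits with deficient support. *KDD*, 2020.

[6] C. Ma, B. Zhu, J. Jiao, and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.

[7] A. Strehl, J. Langford, L. Li, and S. Kakade. Learning from logged implicit exploration data. *NeurIPS*, 2010.

[8] H. Yeom, J. Shin, S. Min, J. Yoon, S. Yu, and D. Kang. Breaking determinism: Stochastic modeling for reliable off-policy evaluation in ad auctions. arXiv:2512.03354, 2025.

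[9] Y. Saito and T. Joachims. Off-policy evaluation for large action spaces via embeddings. *ICML*, 2022.

[10] E. L. Kaplan and P. Meier. Nonparametric estimation from incomplete observations. *JASA*, 1958.

[11] O. O. Aalen and S. Johansen. An empirical transition matrix for non-homogeneous Markov chains based on censored observations. *Scandinavian Journal of Statistics*, 1978.

[12] B. Efron. The two sample problem with censored data. *Fifth Berkeley Symposium*, 1967.

[13] P. K. Andersen, Ø. Borgan, R. D. Gill, and N. Keiding. *Statistical Models Based on Counting Processes*. Springer, 1993.

[14] S. M. Berman. Note on extreme values, competing risks and semi-Markov processes. *Annals of Mathematical Statistics*, 1963.

[15] J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 1977.

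[16] A. Blum, Y. Mansour, and J. Morgenstern. Learning valuation distributions from partial observation. arXiv:1407.2855, 2014.

[17] Y. Cherapanamjeri, C. Daskalakis, A. Ilyas, and M. Zampetakis. Estimation of standard auction models. arXiv:2205.02060, 2022.

## A Proofs of Main Results

### A.1 Proof of Proposition 1

On one slate the DR estimate is

$$
\sum_jc_{ij}\Big(\widehat\mu_j+\frac{\mathbf 1\{I=j\}}{p_j}(G-\widehat\mu_j)\Big),\qquad c_{ij}=p_j-\mathbf 1\{j\ne i\}\,p_j^{N\setminus i},
$$

where $\widehat\mu$ is the outcome model. Let all rewards be independent fair coins. Conditioning on the answers and $I$ shows that the variance is at least $\mathbb E\sum_jc_{ij}^2/(4p_j)$.

Give agents $1,\dots,k$ scores uniform on $[L,2L]$, give the others scores uniform on $[0,L]$, and let $L\to\infty$. Each $i\le k$ has the top score with probability $1/k$. On that event, the runner-up $j$ has $p_j\to\epsilon/K$ and $\lim|c_{ij}|\ge1-\epsilon\ge\frac12$. Fatou's lemma gives the claim. ∎

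### A.2 Proof of Lemma 1

Condition on all answers and rewards. In the race, the events $\{\mathcal W=\{j\},I=j\}$ and $\{\mathcal W=N,I=j\}$ have probabilities $\epsilon/K$ and $(1-\epsilon)w_j/\sum_lw_l$. These sum to $p_j$, which gives the law of $I$ and the conditional law of $\mathcal W$. The minimum of independent exponentials is exponential with the summed rate, and it is independent of which one attains it. This gives the conditional law of $T$. ∎

### A.3 Proof of Proposition 2

Write $y=y_S$. Sums over $j$ run over $S$. Let $Z(t)$ be the mass left after the slates with $T_r\le t$. Put

$$
g_j(t)=\mathbb E[R^{(j)}\mid T^{(j)}=t],\qquad
m(t)=e^{y(t)}\sum_j\int_t^\infty e^{-y}g_j\,dx_j\in[0,1].
$$

Then $m(0)=u(S)$ and $dm=\sum_j(m-g_j)\,dx_j$.

Use the filtration that reveals all watched sets at time $0$ and $(I_r,G_r)$ at time $T_r$. By independence, wins of agent $j$ have compensator $Y_j\,dx_j$, and such a win at time $t$ has conditional mean reward $g_j(t)$. We use the following standard fact for these finitely many events with continuous compensators [13]: a sum of bounded predictable functions of the events and their marks, minus its compensator, is a martingale whose second moment equals its expected sum of squared jumps.

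*Step 1: fill in the unobserved hazard.* The estimator misses agent $j$'s hazard once $Y_j=0$. Define

$$
d\mu=\sum_j\mathbf 1\{Y_j=0\}\,dx_j,\qquad \mu(0)=0,\qquad \widetilde Z=Ze^{-\mu},
$$

$$
\widetilde u(t)=\sum_{T_r\le t}\alpha_re^{-\mu(T_r)}G_r+\sum_j\int_0^t\widetilde Z\,\mathbf 1\{Y_j=0\}\,g_j\,dx_j .
$$

After the last slate, $d\mu=dy$, so $\widetilde Z$ decreases from $1$ to $0$. With $F=\int\widetilde Z\,d\mu$, this gives $\sum_r\alpha_re^{-\mu(T_r)}+F=1$. Since $\sum_r\alpha_r\le1$, we get $\sum_r\alpha_r(1-e^{-\mu(T_r)})\le F$. Hence $\widehat u(S)-\widetilde u(\infty)$ is a difference of two numbers in $[0,F]$, and

$$
|\widehat u(S)-\widetilde u(\infty)|\le F .
$$

Put

$$
V_0=\mathbb E\int\widetilde Z^2\,d\mu,\qquad
V_1=\mathbb E\sum_j\int\frac{\widetilde Z^2\,\mathbf 1\{Y_j>0\}}{Y_j}\,dx_j,\qquad V=V_0+V_1 .
$$

Here $V_1$ is the expected sum of squared jumps of $\widetilde Z$, so $V_0,V_1\le1$. Because $\int_t^\infty\widetilde Z\,d\mu\le\widetilde Z(t)$,

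$$
\mathbb EF^2=2\,\mathbb E\int\widetilde Z(t)\Big(\int_t^\infty\widetilde Z\,d\mu\Big)d\mu(t)\le2V_0 . \tag{2}
$$

*Step 2: the filled-in error is a martingale.* Let $M=\widetilde u+\widetilde Zm-u(S)$, so that $M(0)=0$ and $M(\infty)=\widetilde u(\infty)-u(S)$. At a win of $j\in S$, it jumps by $\widetilde Z(t-)(G-m(t))/Y_j(t)$. Between wins,

$$
dM=-\widetilde Z\sum_j\mathbf 1\{Y_j>0\}(g_j-m)\,dx_j,
$$

which is minus the compensator of the jumps. Thus $M$ is a martingale, and $\mathbb EM(\infty)^2\le V_1$ because $|G-m|\le1$. With Step 1,

$$
\mathbb E(\widehat u(S)-u(S))^2\le\big(\sqrt{V_1}+\sqrt{2V_0}\big)^2\le3V . \tag{3}
$$

*Step 3: bound $V$ in terms of itself.* The jumps of $\widetilde Z$ have compensator $-\widetilde Z(dy-d\mu)$. Therefore $d\widetilde Z=-\widetilde Z\,dy+dM'$ for a martingale $M'$. The difference $\xi=\widetilde Z-e^{-y}$ satisfies $d\xi=-\xi\,dy+dM'$, so

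$$
\xi(t)^2=-2\int_0^t\xi^2\,dy+2\int_0^t\xi_-\,dM'+\sum_{t'\le t}\big(\widetilde Z(t')-\widetilde Z(t'-)\big)^2 .
$$

Taking expectations and letting $t\to\infty$ gives $\mathbb E\int\xi^2\,dy\le V/2$.

Let $d\rho=\sum_jdx_j/\max\{Y_j,1\}$. Then $d\rho\le dy$ and $V=\mathbb E\int\widetilde Z^2\,d\rho$. By Minkowski's inequality,

$$
\sqrt V\le\Big(\mathbb E\int e^{-2y}\,d\rho\Big)^{1/2}+\sqrt{V/2}.
$$

*Step 4: average the counts.* The count $Y_j(t)$ is binomial with parameters $n$ and $D_j(t)$, so $\mathbb E[1/(Y_j+1)]\le1/(nD_j)$. Hence

$$
\mathbb E\frac1{\max\{Y_j,1\}}\le\min\Big\{1,\frac2{nD_j}\Big\}\le\frac3{1+nD_j}.
$$

Step 3 now gives

$$
V\le3(1-2^{-1/2})^{-2}\,U_S\le35\,U_S , \tag{4}
$$

and (3) completes the proof. ∎

### A.4 Proof of Lemma 2

Write $y_i=x-x_i$, $\Gamma=\Gamma_k$ and $\lambda=\ln\Gamma>0$.

*Step 1: two bounds on the integrand.* If $\Gamma=n^{1/a_k}$, set

$$
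z_i=2y_i,\qquad z^\star=(a_k-1)\lambda .
$$

Otherwise $\Gamma=(K/\epsilon)^{1/b_k}$, and we set

$$
z_i=2y_i-\max_{j\ne i}x_j,\qquad z^\star=(b_k-1)\lambda .
$$

In both cases $z_i-y_i$ is nonnegative and nondecreasing in every $x_j$. In particular $dz_i\ge dy_i$. Also, $z_i=z^\star$ when $k-1$ of the other agents have hazards $\lambda,2\lambda,\dots,2^{k-2}\lambda$ and the rest have hazard zero. For $k=1$ this reads $z^\star=0$.

Since $n/(1+nD_j)\le\min\{2e^x,\ n,\ (K/\epsilon)e^{x_j}\}$, for every $j\ne i$ we have

$$
\frac{n\,e^{-2y_i}}{1+nD_j}\le\min\big\{2e^{x_i-y_i},\ \Gamma e^{z^\star-z_i}\big\}. \tag{5}
$$

*Step 2: few agents dominate.* Define the *level* of agent $i$ at time $t$ as the integer $\ell\ge0$ with $a_\ell\lambda\le y_i(t)<a_{\ell+1}\lambda$, where $a_0=0$. Call $i$ *dominant* if at some time $t$, with level $\ell$,

$$
z_i(t)<z^\star\quad\text{and}\quad x_i(t)\ge2^\ell\lambda .
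$$

Suppose $k$ agents are dominant. Label them $1,\dots,k$ so that their witnessing times satisfy $t_1\le\dots\le t_k$. We claim that $x_i(t_i)\ge2^{i-1}\lambda$ for each $i$. If this holds for all $j<i$, then

$$
y_i(t_i)\ge\sum_{j<i}x_j(t_j)\ge a_{i-1}\lambda .
$$

So agent $i$ has level at least $i-1$ at $t_i$, which proves the claim by induction.

At time $t_k$, agents $1,\dots,k-1$ therefore have hazards at least $\lambda,\dots,2^{k-2}\lambda$. By Step 1, $z_k(t_k)\ge z^\star$, a contradiction. Hence at most $k-1$ agents are dominant.

*Step 3: the other agents.* Suppose $i$ is not dominant. While $z_i<z^\star$ we have $y_i<a_k\lambda$, so only the levels $0,\dots,k-1$ occur. By the first bound in (5), level $\ell$ contributes to $nU_{N\setminus i}$ at most

$$
2\int_{a_\ell\lambda}^\infty e^{2^\ell\lambda-y}\,dy=2\Gamma .
$$

By the second bound and $dy_i\le dz_i$, the times with $z_i\ge z^\star$ contribute at most $\Gamma$. The total is at most $(2k+1)\Gamma$. ∎

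### A.5 Proof of Theorem 1

**Upper bound.** The first term of $\widehat\Delta_i$ is unbiased for $v(N)$, with variance at most $1/(4n)$. The last is unbiased for $\frac{\epsilon}{K-1}\sum_{j\ne i}\mathbb ER^{(j)}$, with variance at most $\epsilon K/((K-1)n)\le1/n$. Proposition 2 and Minkowski's inequality give

$$
n\,\mathbb E(\widehat\Delta_i-\Delta_i)^2\le\Big(\tfrac32+\sqrt{105\,nU_{N\setminus i}}\Big)^2 . \tag{6}
$$

By Lemma 2, for all but $k-1$ agents this is at most $(\frac32+\sqrt{315})^2k\Gamma_k\le400k\Gamma_k$.

**Lower bound.** Write $\Gamma=\Gamma_k$ and $h=1/(2k)$. We must make $k$ estimates wrong in the same system. The policies and scores will be fixed, and only the rewards will vary.

*Step 1: policies and scores.* Rank $2k$ answers by decreasing score as

$$
C_1,\ B_1,\ C_2,\ B_2,\ \dots,\ C_k,\ B_k .
$$

The *blocker* $C_\ell$ belongs to agent $\ell$. The *probe* $B_\ell$ belongs to agent $\ell-1$ for $\ell\ge2$, and $B_1$ belongs to agent $2$. Every agent also has a default answer, ranked below all of these.

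Independently, each probe is available with probability $h$, and $C_\ell$ is unavailable with probability

$$
q_\ell=(1-h)\Gamma^{-2^{\ell-1}} .
$$

Each agent outputs its highest-ranked available answer, or its default if none is available. The agents are independent.

A greedy router deploys $B_\ell$ with probability

$$
\beta_\ell=h(1-h)^{2\ell-1}\Gamma^{-a_\ell}<h\Gamma^{-a_\ell}.
$$

Without agent $\ell$, this probability is at least $\beta_\ell/q_\ell$. Since $1-q_\ell\ge h$ and $(1-h)^{2k-2}\ge1/e$, the increase exceeds $\frac13h^2\Gamma^{-a_{\ell-1}}$. Choose the score gaps so large that these strict inequalities also hold for softmax at temperature $\tau$.

Now include exploration. Let $\nu_\ell$ and $\nu_\ell^{-i}$ be the probabilities of deploying $B_\ell$ with and without agent $i$. The owner of $B_\ell$ outputs it with probability at most $h\Gamma^{-\lfloor2^{\ell-2}\rfloor}$, because for $\ell\ge2$ its own blocker $C_{\ell-1}$ must be unavailable. Also $\epsilon/K\le\Gamma^{-b_k}\le\Gamma^{-b_\ell}$. Finally, removing agent $\ell$ cannot lower the owner's share of exploration. Hence

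$$
\nu_\ell\le2h\,\Gamma^{-a_\ell},\qquad \nu_\ell^{-\ell}-\nu_\ell\ge\tfrac16h^2\,\Gamma^{-a_{\ell-1}} . \tag{7}
$$

*Step 2: one perturbation moves all $k$ contributions.* Put $\delta_\ell=\sqrt{\Gamma^{a_\ell}/n}\le1$. For $\theta\in[-1,1]^k$ and $z\in[0,1]$, give $B_\ell$ a Bernoulli reward with mean $\frac12+\frac14z\theta_\ell\delta_\ell$. Give every other answer reward $0$. Then

$$
\Delta_i(z)=\Delta_i(0)+z\sum_\ell Q_{i\ell}\theta_\ell,\qquad Q_{i\ell}=\tfrac14\delta_\ell(\nu_\ell-\nu_\ell^{-i}).
$$

Since $a_i/2-a_{i-1}=\frac12$, (7) gives $|Q_{ii}|\ge\frac1{24}h^2\sqrt{\Gamma/n}$ for $i\le k$.

For uniformly random $\theta$, the event $|\sum_\ell Q_{i\ell}\theta_\ell|<h|Q_{ii}|$ has probability at most $h$, as one sees by conditioning on all coordinates except $\theta_i$. The union over $i\le k$ has probability at most $\frac12$. Fix $\theta$ outside this union. For each $i\le k$, the $k+1$ values $\Delta_i(z)$, $z\in\{0,\frac1k,\dots,1\}$, are then at least $2d$ apart, where

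$$
d=\tfrac1{24}h^4\sqrt{\Gamma/n}.
$$

*Step 3: the logs are hard to distinguish.* Let $P_z$ be the law of the log. The answers and selections have the same law for every $z$. For $|c|\le\delta_\ell/4$,

$$
\chi^2\big(\mathrm{Bern}(\tfrac12)\,\big\|\,\mathrm{Bern}(\tfrac12+c)\big)=\frac{c^2}{1/4-c^2}\le\frac{\delta_\ell^2}{3}.
$$

By (7), the divergence for one slate is at most $\sum_\ell\nu_\ell\delta_\ell^2/3\le1/(3n)$. Thus $1+\chi^2(P_0\|P_z)\le e^{1/3}<2$. By Cauchy–Schwarz, $P_z(E)\ge P_0(E)^2/2$ for every event $E$, including events that involve an estimator's own randomness.

*Step 4: pigeonhole.* Fix any estimator, and let

$$
E_z=\{|\widehat\Delta_i-\Delta_i(z)|\ge d\ \text{ for all }i\le k\}.
$$

Each of the $k$ estimates is at distance less than $d$ from at most one of its $k+1$ possible values. The events $E_z$ therefore cover the sample space, and some $z$ has $P_0(E_z)\ge1/(k+1)\ge h$. By Step 3, $P_z(E_z)\ge h^2/2$. In this one system, all $k$ agents have mean squared error at least

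$$
\frac{h^2d^2}{2}=\frac{h^{10}}{1152}\,\frac\Gamma n\ge2^{-21}k^{-10}\,\frac\Gamma n .\qquad∎
$$

### A.6 Proof of Corollary 1

Let $L=\lceil\log_2\ln n\rceil$. For $0\le\ell\le L$, choose $t_\ell$ with $x(t_\ell)=\min\{2^\ell,\ln n\}$. Exclude agent $i$ if $x_i(t_\ell)>x(t_\ell)/6$ for some $1\le\ell\le L$. This excludes at most $5L$ agents.

Every other agent has $x_i\le x/3$ on $[t_0,t_L]$. Split (1) at $t_0$ and $t_L$, using $n/(1+nD_j)\le2e^x$ before $t_L$ and $n/(1+nD_j)\le n$ afterwards:

$$
nU_{N\setminus i}\le\int_0^12e^x\,dx+\int_1^\infty2e^{-x/3}\,dx+\frac n2\,n^{-4/3}\le10 .
$$

Now (6) gives the first claim. For the converse, $\Gamma_k\ge\exp((\ln n)^\eta)$, which grows faster than $k^{10}$. Apply Theorem 1. ∎

### A.7 Proof of Proposition 3

We use the notation of A.3. Since $\epsilon=0$, all $Y_j$ equal one count $Y$, and $\mu=0$ until the last time $\zeta=\max_rT_r$. Thus $F=Z_\infty$ and $\mathbb E\sum_r\alpha_r^2=V_1$. By (2) and (4), $\mathbb E\widehat\sigma_S^2\le2V\le70U_S$. Also,

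$$
|\widehat u(S)-v(S)|\le|M(\zeta)|+Z_\infty\le|M(\zeta)|+\widehat\sigma_S .
$$

*Step 1: the weights.* The predictable weight $\omega(t)=Z(t-)/Y(t)$ is nondecreasing on $[0,\zeta]$. Its final value is either the last $\alpha_r$ or $Z_\infty$, so $\omega\le\widehat\sigma_S$. The numbers $\alpha_r$ and $Z_\infty$ sum to one, and at most $n$ are nonzero. Hence $n^{-1/2}\le\widehat\sigma_S\le1$.

*Step 2: an exponential bound.* For fixed $\lambda\ne0$, let $M^\lambda$ be the integral of $\mathbf 1\{|\lambda|\omega\le\frac12\}$ against $M$, stopped at $\zeta$. A jump $c$ of $\lambda M^\lambda$ at slate $r$ satisfies $|c|\le\min\{\frac12,|\lambda|\alpha_r\}$, so

$$
e^{c-\lambda^2\alpha_r^2}\le e^{c-c^2}\le1+c .
$$

It follows that $\exp(\lambda M^\lambda(\zeta)-\lambda^2\widehat\sigma_S^2)$ is at most the stochastic exponential of $\lambda M^\lambda$ at $\zeta$. The latter is a nonnegative local martingale started at one, so the expectation is at most one.

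*Step 3: choose the scale.* Put $L=\ln(2\log_2(2n)/\delta)$. Apply Markov's inequality to each $\lambda=\pm2^{\ell-1}$, for integers $0\le\ell\le\log_2\sqrt n$. With probability at least $1-\delta$, all of them satisfy $\lambda M^\lambda(\zeta)\le\lambda^2\widehat\sigma_S^2+L$.

One pair $\pm\lambda$ has $1/(4\widehat\sigma_S)<|\lambda|\le1/(2\widehat\sigma_S)$. For this pair, $M^\lambda(\zeta)=M(\zeta)$ by Step 1. Therefore $|M(\zeta)|\le(\frac12+4L)\widehat\sigma_S$. ∎

### A.8 Proof of Corollary 2

Choose $\eta,\kappa>0$ with $2\gamma(1-\eta)=1+\kappa$. Let $x(t^\star)=\ln n$, and set $\mathcal E=\{1\}\cup\{j:x_j(t^\star)>\eta\}$. Then $|\mathcal E|\le1+(\ln n)/\eta$.

For $j\notin\mathcal E$ and $t\le t^\star$, we have $1-e^{-2x_j}\ge2(1-\eta)x_j$, and so

$$
1-\gamma+\gamma e^{-2x_j}\le e^{-(1+\kappa)x_j}.
$$

For $j\in\mathcal E$, the factor $e^{-2x_j}$ obeys the same bound. Multiplying over agents gives $\mathbb E_S\,e^{-2y_S}\le e^{-(1+\kappa)x}$ on $[0,t^\star]$. Splitting (1) at $t^\star$,

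$$
n\,\mathbb E_SU_S\le\int_0^{\ln n}e^{-\kappa x}\,dx+\frac n2\,n^{-1-\kappa}\le\frac1\kappa+\frac12 .
$$

Apply Proposition 2. ∎

### A.9 Proof of Corollary 3

Compute $x_j$, $D_j$ and $U=U_{N\setminus i}$ for each prompt, and write $y_i=x-x_i$. Let $\mathcal E(H)$ consist of the agents with $nU>(2k+1)\Gamma_k$. By Lemma 2, it has at most $k-1$ members. Complete each slate by Lemma 1 and average

$$
X=\mathbf 1\{i\notin\mathcal E(H)\}\,G\left[1-\mathbf 1\{I\ne i\}\left(\frac{(1-\epsilon)\,n\,e^{-y_i(T)}}{1+nD_I(T)}+\frac{K}{K-1}\mathbf 1\{\mathcal W\ne N\}\right)\right].
$$

Condition on a prompt with $i\notin\mathcal E(H)$. The event $\{I=j,\ T\in dt\}$ has probability $D_j\,dx_j$ and mean reward $g_j(t)$. The absolute bias of $X$ is therefore at most $\int e^{-y_i}d\rho$, where now $d\rho=\sum_{j\ne i}dx_j/(1+nD_j)\le dy_i$. As in (2), its square is at most $2\int e^{-2y_i}d\rho=2U$.

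The three terms of $X$ have second moments at most $1$, $nU$ and $1$. Hence $\mathbb E[X^2\mid H]\le(2+\sqrt{nU})^2\le8+2nU$. Using $nU\le3k\Gamma_k$ and averaging over prompts, the mean squared error is at most $(8+12k\Gamma_k)/n\le20k\Gamma_k/n$. ∎
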